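# MAXIMUM PENALIZED LIKELIHOOD UNDER DATA-DEPENDENT RIGHT CENSORING: OPTIMAL HIGH-CONFIDENCE BOUNDS FOR LINEAR FUNCTIONALS OF A POSITIVE DENSITY

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: Penalized likelihood; Good and Gaskins' first MPLE; Adaptive censoring; Staggered entry; Stopping points; Local minimax bounds.*

## ABSTRACT

Suppose that $n$ lifetimes are followed for a bounded time and are censored by any rule that uses only what has already been observed. The density is assumed to have finite Fisher information and to be positive on the period of follow-up, with positive probability of survival beyond it. With penalty weight a sufficiently large multiple of $\log n$, the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins is shown to estimate each continuous linear functional of the density on that period within a constant times $(\log n)^{1/2}$ observed standard errors, except with polynomially small probability. At this confidence level no estimator improves on the bound by more than a constant factor, in the local minimax sense, for any censoring rule or functional. The same holds for Sobolev penalties when the density lies in the corresponding space. At a fixed confidence level, with the rule unknown, a loss of order at least $(\log n/\log\log n)^{1/4}$ is unavoidable in the worst case.

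## 1. INTRODUCTION

Roughness penalties were introduced into density estimation by Good and Gaskins (1971), and De Montricher, Tapia, and Thompson (1975) placed the method in a Hilbert space setting. For complete samples, consistency and rates of convergence under the Fisher information penalty are due to Klonias (1982) and Eggermont and LaRiccia (1999). Lubecke and Padgett (1984) defined the MPLE for *arbitrarily* right-censored data, where the censoring times may depend on the sample. They treated existence and uniqueness and left its statistical properties open.

Much has since been learned for independent observations. Cox and O'Sullivan (1990) and Gu (1996) obtained global rates for penalized hazard estimators, and Spokoiny (2017) gave finite-sample expansions for quadratic penalties. In regression, one spline or kernel ridge estimator is nearly minimax for all linear functionals. See Li (1982) and Donoho (1994) for fixed designs, and Mou, Ding, Wainwright, and Bartlett (2023) and Tuo and Zou (2024) for random designs.

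In many life tests, however, items are started, withdrawn and replaced in response to earlier failures. The number at risk at an early age can then depend on failures at later ages, so the martingale in age used by Gill (1980) is lost. Gill (1981), Sellke and Siegmund (1983), and Slud (1984) developed limit theory for particular statistics and designs with replacement or staggered entry.

The regression analogue suggests that no sharp general theory should exist. The known bounds for adaptive designs multiply the standard error by the square root of a log-determinant (Abbasi-Yadkori, Pál, and Szepesvári, 1011 [sic: 2011]; Chowdhury and Gopalan, 2017). For a first-derivative penalty this factor is of order $n^{1/4}$. Vakili, Scarlett, and Javidi (2021) asked whether it can be removed, and Lattimore (2023) showed, in a continuous-time model, that in general it cannot.

In this paper we show that right censoring escapes this obstruction. Assume bounded follow-up, a density in the space associated with the penalty, and positive lower bounds for the density and survival function. For the Sobolev and Good–Gaskins penalties with weight $\alpha\ge C\log n$, each linear functional is estimated within $C\alpha^{1/2}$ observed standard errors with probability at least $1-e^{-c\alpha}$, under every non-anticipating censoring rule (Theorems 4.1 and 5.1). For any Hilbert space embedded in the Sobolev space of order two, $\alpha\ge C\log^2n$ suffices. Theorem 6.1 gives a matching lower bound for each rule and each functional. Theorem 6.2 shows that at a fixed confidence level a power of $\log n$ must be lost. The main step is to show that, in a Sobolev space, polynomially many directions contain a nearly least favorable one for every nonincreasing risk curve.

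## 2. NOTATION AND BASIC DEFINITIONS

Let $X_1^0,\dots,X_n^0$, $n\ge2$, be independent, identically distributed positive lifetimes. No item is followed beyond age 1, and on $[0,1]$ the lifetimes have density $f_0$. Write $S_f(t)=1-\int_0^tf$, $S_0=S_{f_0}$, and $d\Lambda=(f_0/S_0)\,dt$.

Let $V$ be a random element independent of the lifetimes. For $u\in(0,\infty)^n$, let $\mathcal F_u$ be generated by $V$ and the indicators $1\{X_i^0\le t\}$, $t\le\min(u_i,1)$, $i\le n$. A *scheme* is a measurable function $U=(U_1,\dots,U_n)\in[0,1]^n$ of $V$ and the lifetimes such that
$$\{U_i<u_i\text{ for all }i\}\in\mathcal F_u\quad\text{for every }u.\tag{2.1}$$
This covers fixed, random, and Type II censoring. It also covers any experiment in which one repeatedly uses the data in hand to decide which items to run further and for how long. The scheme may be designed with knowledge of $f_0$.

We observe $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$. Let $N$ be the counting measure of the uncensored observations, and let $Y(t)=\#\{i:X_i\ge t\}$.

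For an integer $s\ge1$, $H^s$ denotes the Sobolev space on $[0,1]$ with squared norm $\int g^2+\int(g^{(s)})^2$. Let $H$ be a Hilbert space continuously embedded in $H^1$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a penalty $\phi$ and a weight $\alpha\ge1$, an MPLE $\hat f$ maximizes $\ell(f)-\frac\alpha2\phi(f)$ over $D=\{f\in H:f\ge0,\ S_f(1)\ge0\}$, where
$$\ell(f)=\sum_{i=1}^n\big[\Delta_i\log f(X_i)+(1-\Delta_i)\log S_f(X_i)\big].$$
We assume that $f_0$ belongs, for some $\delta>0$, to
$$\mathcal C(\delta,R)=\{f\in H:\ \|f\|\le R,\ f\ge\delta,\ S_f(1)\ge\delta\}.$$
For $\phi(f)=\|f\|^2$ the objective is upper semicontinuous and strongly concave, so $\hat f$ exists and is unique. Positive constants $c,C$ depend only on $H,\delta,R$ and may change from line to line.

Put $y=Y/\alpha$ and $\bar y=1+y$. For a continuous linear functional $L$ on $H$, define
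$$Q_y(g)=\|g\|^2+\int_0^1g^2y,\qquad \rho(L)=\sup\{Lg:Q_y(g)\le1\}.\tag{2.2}$$
The radius $\rho(L)$ is computed from the observed risk curve.

For $g\in H$, let
$$a_g=g/f_0,\qquad b_g(t)=-\frac1{S_0(t)}\int_0^tg,\qquad Bg=a_g-b_g .$$
Thus $Bg$ is the hazard score of Efron and Johnstone (1990). Differentiation gives
$$b_g(t)=-\int_0^tBg\,d\Lambda.\tag{2.3}$$
For a weight function $W$, set $T_W(g,v)=\langle g,v\rangle+\int Bg\,Bv\,W\,d\Lambda$. Write $|g|_y^2=T_y(g,g)$, and let $\omega(\cdot)$ be the dual norm of $|\cdot|_y$.

Since $y$ is nonincreasing, $y(t)(\int_0^tv)^2\le\int_0^1v^2y$. Applying this to both expressions for $b_g$ gives
$$cQ_y(g)\le|g|_y^2\le CQ_y(g),\qquad \int(\psi'^2+\psi^2\bar y)\le C|g|_y^2\quad(\psi=g,a_g,b_g).\tag{2.4}$$
So $\alpha^{-1/2}\rho(L)$ is comparable to $\alpha^{-1/2}\omega(L)$, the standard error obtained from the penalized information. We call $\alpha^{-1/2}\rho(L)$ the *observed standard error*.

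The following lemma is optional sampling for directed index sets (see Kurtz, 1980). It is our only use of (2.1).

**Lemma 2.1.** For bounded measurable $\psi$, let $P^\psi$ be the law under which the hazard on $[0,1]$ is $e^\psi d\Lambda$, and put
$$Z(\psi)=\exp\Big\{\int\psi\,dN-\int(e^\psi-1)Y\,d\Lambda\Big\}.$$
Then $P^\psi(A)=E[Z(\psi);A]$ for every event $A$ determined by $V$, $U$ and the observations.

**Proof:** Let $Z_u$ be the same expression with $U_i$ replaced by $\min(u_i,1)$. It is the likelihood ratio on $\mathcal F_u$, and it is bounded and right continuous in $u$. Put $U_i^k=2^{-k}(\lfloor2^kU_i\rfloor+1)$. By (2.1), on $\{U_i<u_i\text{ for all }i\}$ the vector $U$ is $\mathcal F_u$-measurable, and hence so are the observations. Thus $A\cap\{U^k=u\}\in\mathcal F_u$. Summing over $u$ gives $P^\psi(A)=E[Z_{U^k};A]$. Now let $k\to\infty$. ///

Define $M(\psi)=\alpha^{-1}\int\psi\,dN-\int\psi y\,d\Lambda$. We have $EZ(\pm\kappa\psi)=1$, and $e^v-1-v\le v^2$ for $|v|\le1$. Hence, for nonrandom $\psi$ and $\kappa>0$ with $\kappa\|\psi\|_\infty\le1$, Markov's inequality gives
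$$P\Big\{|M(\psi)|>\kappa\int\psi^2y\,d\Lambda+\frac x{\kappa\alpha}\Big\}\le2e^{-x}.\tag{2.5}$$

Finally, put $e_n=\log n$ if $H=H^s$, and $e_n=\log^2n$ otherwise.

## 3. NORMING SETS AND THE LINEARIZED ESTIMATOR

The direction attaining the supremum in (2.2) depends on the data through $y$, so (2.5) does not apply to it. We first show that a small fixed set always contains a direction that is within a constant factor of being best.

**Proposition 3.1.** There is $\theta\in(0,1)$, depending only on $H$, with the following property. For every continuous linear functional $r$ there is a set $G(r)\subset H$ of at most $\exp(Ce_n)$ elements such that, for every nonincreasing $y:[0,1]\to[0,n]$, some $g\in G(r)$ satisfies $Q_y(g)\le1$ and $r(g)\ge\theta\rho(r)$.

**Proof:** Suprema of empty subsets of $[0,1]$ are taken to be zero. For general $H$ and $1\le2^k<n$, round $\sup\{t:y(t)>2^k\}$ up to a multiple $t_k$ of $1/n$. Put $W=1+\sum_k2^k1_{[0,t_k]}$. Then $W\ge y$, and $W$ exceeds $1+2y$ by a function of integral at most 2. Hence $Q_y\le Q_W\le CQ_y$. There are at most $\exp(C\log^2n)$ such $W$, and the maximizers of $r$ on the sets $\{Q_W\le1\}$ form $G(r)$.

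Now let $H=H^s$ and $r\ne0$. Write $\rho=\rho(r)$, and take $g$ with $Q_y(g)=1$ and $r(g)=\rho$.

*The boundary at zero.* Let $t_*=\inf\{t\in(0,1]:t^{2s}\bar y(t)\ge1\}$. Then $t_*\ge(n+1)^{-1/2s}$, and $t_*^{-2s}\le\bar y(t)<t^{-2s}$ on $(0,t_*)$. Let $P$ be the Taylor polynomial of $g$ at zero of degree $s-1$. Hardy's inequality $\int(g-P)^2t^{-2s}\le C\int(g^{(s)})^2$ yields
$$t_*^{-2s}\int_0^{t_*}P^2\le\int_0^{t_*}P^2\bar y\le C.$$
Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 near zero and to 0 on $[1,\infty)$. Let $\tau\in(t_*/2,t_*]$ be a power of 2. By scaling and equivalence of norms on polynomials, $g^*=\chi(\cdot/\tau)P$ has $Q_y(g^*)\le C$. The same then holds for $g^\circ=g-g^*$.

Suppose that $r(g^*)\ge\rho/2$. The function $g^*$ lies in one of $C\log n$ fixed spaces of dimension $s$, and $\|\cdot\|^2\le Q_y\le(n+1)\|\cdot\|^2$. Nets of mesh $c(n+1)^{-1/2}$ in the unit balls of these spaces therefore contain a suitable element. They have at most $n^C$ points in all.

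It remains to treat the case $r(g^\circ)\ge\rho/2$. Extend $g^\circ$ to a function in $H^s(\mathbb R)$ of norm at most $C$ that vanishes on $(-\infty,0]$.

*A one-sided decomposition.* We adapt the $J$-method of real interpolation (Bergh and Löfström, 1976). For $k\ge0$, put $t_k=\sup\{t:\bar y(t)>4^{ks}\}$. These points are nonincreasing, and $t_k=0$ for $k\ge m=\lceil\log_2(n+1)\rceil$. Let $K_k(t)$ be the space of $v\in H^{s+1}(\mathbb R)$ vanishing on $(-\infty,t]$, with norm
$$[v]_k^2=4^{ks}\|v\|_2^2+4^{-k}\|v^{(s+1)}\|_2^2.$$
Both $r$ and $Q_y$ act on such functions by restriction to $[0,1]$. If $v_k\in K_k(t_k)$, then
$$Q_y\Big(\sum_kv_k\Big)\le C\sum_k[v_k]_k^2.\tag{3.1}$$
For the Sobolev norm, this follows from the Cauchy–Schwarz inequality applied to the Fourier transforms, since $\sum_k(4^{ks}+4^{-k}\xi^{2s+2})^{-1}\le C(1+\xi^2)^{-s}$. For the weighted term, $v_k(t)\ne0$ implies $4^{ks}\ge\bar y(t)$, so that $\bar y(t)(\sum v_k(t))^2\le C\sum4^{ks}v_k(t)^2$.

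To decompose $g^\circ$, choose a smooth $\eta$ supported in $(0,1)$ with integral 1 and vanishing moments of orders $1,\dots,s$. Put
$$\eta_k=2^k\eta(2^k\cdot),\qquad g_k=\eta_k*(g^\circ1_{(t_k,\infty)}),\qquad v_0=g_0,\qquad v_k=g_k-g_{k-1}.$$
Then $v_k\in K_k(t_k)$, $\sum v_k=g^\circ$ in $H^s(\mathbb R)$, and $[v_0]_0\le C$. For $k\ge1$, Young's inequality gives
$$[v_k]_k^2\le C[(\eta_k-\eta_{k-1})*g^\circ]_k^2+C4^{ks}\int_0^{t_{k-1}}(g^\circ)^2.$$
The first terms have sum at most $C$ by Plancherel's theorem, because $|\hat\eta(\xi)-\hat\eta(2\xi)|^2(\xi^{-2s}+\xi^2)$ is $O(\xi^2)$ at zero and decreases rapidly at infinity. The second terms have sum at most $C\int_0^1(g^\circ)^2\bar y$. Hence $\sum[v_k]_k^2\le C$.

Let $A_k(t)$ be the squared norm of $r$ on $K_k(t)$, and let $A=\sum_kA_k(t_k)$. The decomposition shows that $A\ge c\rho^2$. Applying (3.1) to the Riesz representers of $r$ shows that $A\le C\rho^2$.

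*Counting.* Let $A_0\in(A/2,A]$ be a power of 2. Since $\|r\|^2/(n+1)\le\rho^2\le\|r\|^2$, it has at most $C\log n$ possible values. For $k<m$, put $j_k=\lfloor2mA_k(t_k)/A_0\rfloor$. As $\sum j_k\le4m$, there are at most $2^{5m}$ possible vectors $(j_k)$.

Each $A_k$ is nonincreasing, and it is left continuous because $K_k(t)=\bigcap_{t'<t}K_k(t')$. So there is a largest $t_k'\in[0,1]$ with $A_k(t_k')\ge j_kA_0/(2m)$, and $t_k'\ge t_k$. Put $t_k'=0$ for $k\ge m$. Then $A'=\sum A_k(t_k')\ge A/2$.

Let $v$ be the sum of the representers of $r$ in the spaces $K_k(t_k')\subset K_k(t_k)$. We have $r(v)=A'$, and $Q_y(v)\le CA'$ by (3.1). Thus $v/(CA')^{1/2}$ is a suitable element. It is determined by $r$, $A_0$ and $(j_k)$, so at most $n^C$ such elements occur. ///

Define the linearized error $z\in H$ by
$$T_y(z,g)=M(Bg)\quad\text{for all }g\in H.\tag{3.2}$$
Taking $g=z$ gives the crude bound $|z|_y\le Cn/\alpha$. The next proof combines a weak greedy step (Temlyakov, 2000) with chaining over the risk curve.

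**Proposition 3.2.** There is $\kappa_0>0$, depending only on $H,\delta,R$, such that for $0<\kappa\le\kappa_0$, $\alpha\ge e_n/\kappa^2$, every scheme, and every nonrandom continuous linear functional $r$,
$$P\{|r(z)|>C\kappa\,\omega(r)\}\le e^{-\kappa^2\alpha}.$$

**Proof:** For $x\ge0$, let $\Phi(x)$ be the least nonnegative number such that
$$P\{|r(z)|>\Phi(x)\omega(r)\}\le e^{-x}$$
for every nonrandom $r$. The crude bound gives $\Phi\le Cn$. We derive a recursive inequality for $\Phi$.

Fix $r\ne0$ and write $\omega=\omega(r)$. By (2.4), after rescaling $G(r)$ and decreasing $\theta$, some $g\in G(r)$ has $|g|_y\le1$ and $r(g)\ge\theta\omega$. Discard all elements of $G(r)$ with $\|g\|>1$, and choose $\kappa_0$ so that $\kappa_0\|Bg\|_\infty\le1$ whenever $\|g\|\le1$.

Let $d\in(\theta\omega/2,\theta\omega]$ be a power of 2. It has at most $C\log n$ possible values, and
$$\omega\big(r-dT_y(g,\cdot)\big)^2=\omega^2-2d\,r(g)+d^2|g|_y^2\le(1-\tfrac34\theta^2)\omega^2.\tag{3.3}$$
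The new functional is random through $y$. We express it by functionals from small nonrandom sets.

Fix a small $\epsilon>0$. Put $l_k=(1+\epsilon)^k$ for $0\le k<m$, where $m\le C\log n$ is such that $l_{m-1}\ge n$. For $0<u<1$, define
$$\alpha y^u=1\{Y\ge1\}+\sum_{k=1}^{m-1}(l_k-l_{k-1})1\{Y>l_{k-1}+u(l_k-l_{k-1})\}.$$
Then $\int_0^1y^u\,du=y$ and $|y^u-y|\le\epsilon y$. By monotonicity, $y^u=\sum_kc_k1_{[0,\tau_k]}$ almost everywhere, with nonrandom $c_k>0$.

The $m$ masses $c_k\int_0^{\tau_k}(Bg)^2d\Lambda$ have sum at most 2. For $j\ge1$, round each down to a multiple of $\epsilon^{2j}/m$, and replace $\tau_k$ by the least point giving the rounded mass. Call the resulting weight $y_j$. Then
$$0\le y^u-y_j\le2y,\qquad\int(Bg)^2(y^u-y_j)\,d\Lambda\le\epsilon^{2j}.$$
By the Cauchy–Schwarz inequality, $T_{y^u}(g,\cdot)-T_{y_j}(g,\cdot)$ has dual norm at most $\sqrt2\epsilon^j$. Likewise $T_{y^u}(g,\cdot)-T_y(g,\cdot)$ has dual norm at most $\epsilon$. For given $g$, there are at most $(3e\epsilon^{-2j})^m$ possible $y_j$, over all $Y$ and $u$.

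Set
$$r_1=r-dT_{y_1}(g,\cdot),\qquad r_j=dT_{y_{j-1}}(g,\cdot)-dT_{y_j}(g,\cdot)\quad(j\ge2).$$
Their sum is $r-dT_{y^u}(g,\cdot)$. Averaging over $u$ and using (3.2),
$$r(z)=dM(Bg)+\int_0^1\sum_{j\ge1}r_j(z)\,du.\tag{3.4}$$
By (3.3), $\omega(r_j)\le p_j\omega$, where $p_1=(1-\frac34\theta^2)^{1/2}+3\epsilon$ and $p_j=3\epsilon^{j-1}$ for $j\ge2$. Choose $\epsilon$ so that $p=\sum p_j<1$.

Each $r_j$ belongs to a nonrandom set of at most $\exp(Cje_n)$ functionals. Apply the definition of $\Phi$ to these at level $x+jKe_n$, and apply (2.5) to $Bg$, $g\in G(r)$, at level $x+Ke_n$. For a large constant $K$, the exceptional probabilities sum to at most $e^{-x}$. Hence (3.4) gives
$$\Phi(x)\le\kappa+\frac{x+Ke_n}{\kappa\alpha}+\sum_jp_j\Phi(x+jKe_n).$$
The number $\Phi^*=\sup_{x\ge0}[\Phi(x)-x/((1-p)\kappa\alpha)]$ is finite. Since $\sum jp_j\le C$, it satisfies $\Phi^*\le\kappa+Ce_n/(\kappa\alpha)+p\Phi^*$. Thus $\Phi^*\le C\kappa$, and so $\Phi(\kappa^2\alpha)\le C\kappa$. ///

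## 4. ACCURACY OF AN MPLE

**Theorem 4.1.** Let $H$ be $H^s$, $s\ge1$, or any Hilbert space continuously embedded in $H^2$, and let $\phi(f)=\|f\|^2$. There are constants $C_0,C,c$, depending only on $H,\delta,R$, such that for $\alpha\ge C_0e_n$, every $f_0\in\mathcal C(\delta,R)$, every scheme, and every continuous linear functional $L$,
$$P\{|L\hat f-Lf_0|>C\rho(L)\}\le e^{-c\alpha}.\tag{4.1}$$

**Proof:** Let $\kappa$ be small and $\alpha\ge e_n/\kappa^2$. Until $\kappa$ is fixed at the end, constants do not depend on it. We show that $|\hat f-f_0-z|_y\le C$ with high probability.

*Windows.* We use an adaptive partition in the manner of Birman and Solomjak (1967). Starting at zero, mark off consecutive intervals $w$ whose lengths $h_w$ satisfy $h_w\int_w\bar y=1$. At least one fits in $[0,1]$. If a piece is left over, extend it to the left until it satisfies the same equation.

No point lies in more than two windows, so $\sum h_w\le2$. Also $(n+1)^{-1/2}\le h_w\le1$, and the lengths are nondecreasing from left to right because $y$ is nonincreasing. With $q_w(\psi)^2=\int_w(\psi'^2+\psi^2\bar y)$, we have
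$$\sup_w\psi^2\le2h_wq_w(\psi)^2,\qquad q_w(\psi_1\psi_2)\le Ch_w^{1/2}q_w(\psi_1)q_w(\psi_2).\tag{4.2}$$
The first inequality holds because $\psi^2\le h_w\int_w\psi^2\bar y$ somewhere in $w$, and the second follows from it. By (2.4) and the Cauchy–Schwarz inequality,
$$\sum_wq_w(\psi)^2\le C|g|_y^2,\qquad\sum_wh_w^{1/2}q_w(\psi)\le C|g|_y\qquad(\psi=g,a_g,b_g).\tag{4.3}$$

*An event of high probability.* Except with probability $Cn^4e^{-\kappa^2\alpha}$, the following hold.

(i) $|M(1_I)|\le C\kappa(1+\int_Iy)^{1/2}$ for every interval $I$.

(ii) $|r(z)|\le C\kappa\,\omega(r)$ for $r=L$, for evaluation at each multiple of $n^{-4}$, and, if $H$ is embedded in $H^2$, for evaluation of the derivative at these points.

Statement (ii) follows from Proposition 3.2. For intervals whose endpoints are multiples of $1/n$, (i) follows from (2.5) with $x=\kappa^2\alpha$ and with $2^{-j}\kappa$ in place of $\kappa$, $0\le j\le1+\log_2n$. Any other interval is bracketed by two of these, at a cost of $C/\alpha\le C\kappa$.

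We work on this event. If $I\subset w$, then (i) gives $|M(1_I)|\le C\kappa h_w^{-1/2}$. Integration by parts and (4.2) then give
$$|M(\psi1_I)|\le C\kappa q_w(\psi),\qquad|M(\psi)|\le C\kappa\sum_wq_w(\psi),\qquad\psi\in H^1.\tag{4.4}$$

*Local size of $z$.* We claim that on every window
$$|z|+|a_z|+|b_z|\le C\kappa h_w^{1/2},\qquad q_w(a_z)+q_w(b_z)\le C\kappa.\tag{4.5}$$
Evaluation at a point of $w$ has dual norm at most $Ch_w^{1/2}$, so (ii) gives the bound on $z$ at grid points. Between grid points $z$ varies by at most $C\|z\|n^{-2}\le C/(n\alpha)$, which preserves the bound. The bounds on $a_z$ and $b_z$ follow, since earlier windows are no longer than $w$.

For the second assertion it now suffices to prove $\int_wz'^2\le C\kappa^2$. If $H$ is embedded in $H^2$, the same grid argument gives $|z'|\le C\kappa$.

If $H=H^1$, let $P$ be the quadratic polynomial having the same endpoint values and integral as $z$ on $w$. By scaling, $|P|\le C\kappa h_w^{1/2}$ on $w$ and $\int_wP'^2\le C\kappa^2$. Put $g=(z-P)1_w$. Since $\int g=0$, the function $Bg$ vanishes off $w$. Moreover $|Bg|\le C\kappa h_w^{1/2}$ and $q_w(Bg)\le C(\|g'\|_2+\kappa)$. By (3.2) and (4.4),
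$$c\|g'\|_2^2-C\kappa^2\le\langle z,g\rangle=M(Bg)-\int_wBz\,Bg\,y\,d\Lambda\le C\kappa(\|g'\|_2+\kappa).\tag{4.6}$$
Hence $\|g'\|_2\le C\kappa$, which proves (4.5).

*The likelihood.* For small $\kappa$ we have $|a_z|,|b_z|\le\frac12$, so $f_1=f_0+z\in D$. For $g\in H$, put
$$\psi=\frac{a_g}{1+a_z}-\frac{b_g}{1+b_z}.$$
Use (2.3) with $f_1$ in place of $f_0$, together with the identity $\sum_iF(X_i)=\int F'Y$ for $F(0)=0$. The derivative of $\ell$ becomes
$$\alpha^{-1}\ell'(f_1)g=M(\psi)-\int\frac{\psi\,Bz}{1+b_z}\,y\,d\Lambda.$$
Now $\psi-Bg=-a_ga_z/(1+a_z)+b_gb_z/(1+b_z)$, so (4.2)–(4.5) give $|M(\psi-Bg)|\le C|g|_y$. On $w$ we also have
$$\Big|\frac\psi{1+b_z}-Bg\Big|\,|Bz|\le Ch_w^{3/2}\big(q_w(a_g)+q_w(b_g)\big),$$
while $\int_wy\,d\Lambda\le C/h_w$. Summing with (4.3) and using (3.2), we obtain
$$|\alpha^{-1}\ell'(f_1)g-\langle z,g\rangle|\le C|g|_y.$$

Next let $f_1+g\in D$. Apply $\log(1+v)\le v-v^2/(2+2|v|)$ to the uncensored terms, and $\log(1+v)\le v$ to the others. By (2.4) and (4.2)–(4.4),
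$$\alpha^{-1}\int g^2dN=\int g^2y\,d\Lambda+M(g^2)\ge c\int(Bg)^2y\,d\Lambda-C\kappa|g|_y^2.$$
Therefore
$$\frac{\ell(f_1+g)-\ell(f_1)}\alpha\le\langle z,g\rangle+C|g|_y-\frac{c\int(Bg)^2y\,d\Lambda-C\kappa|g|_y^2}{1+\|g\|_\infty}.\tag{4.7}$$

*The penalty.* The only further property of $\phi$ that we need is
$$\frac{\phi(f_1+g)-\phi(f_1)}2\ge\langle z,g\rangle-C|g|_y+\frac{c\|g\|^2-C\kappa|g|_y^2}{1+\|g\|_\infty}.\tag{4.8}$$
It holds here because the left side equals $\langle f_0+z,g\rangle+\frac12\|g\|^2$.

Take $g=\hat f-f_1$. The left side of (4.7) is then at least that of (4.8). Fixing $\kappa$ sufficiently small, we conclude that $|g|_y\le C(1+\|g\|_\infty)$.

Since $\|g\|_1\le2$, we have $\|g\|_\infty\le2/h+Ch^{1/2}|g|_y$ for every $h\in(0,1]$. A small constant $h$ gives $|g|_y\le C$. With (ii), this yields
$$|L\hat f-Lf_0|\le|Lz|+|Lg|\le C\omega(L)\le C\rho(L).$$
For large $C_0$, the exceptional probability is at most $e^{-\kappa^2\alpha/2}$. ///

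## 5. THE FIRST ESTIMATOR OF GOOD AND GASKINS UNDER DATA-DEPENDENT CENSORING

Lubecke and Padgett (1984) used the penalty $\int_0^\infty f'^2/f$ on the half-line. Our likelihood depends only on the restriction of $f$ to $[0,1]$. Given that restriction, the infimum of $\int_1^\infty f'^2/f$ is $f(1)^2/S_f(1)$. The lower bound is the Cauchy–Schwarz inequality. It is attained by an exponential tail when $f(1)>0$, and approached by widely spread tails when $f(1)=0$.

Thus the restriction of their estimator is an MPLE for $H=H^1$ and
$$\phi(f)=\int_0^1\frac{f'^2}f+\frac{f(1)^2}{S_f(1)},\tag{5.1}$$
where $0/0=0$. An MPLE for (5.1) always exists. Indeed $\|f\|_\infty\le1+\phi(f)^{1/2}$, so $f^{1/2}$ is bounded in $H^1$ along a maximizing sequence, and a weak limit gives a maximizer.

Every density on the half-line that has finite Fisher information and is positive on $[0,1]$ restricts to a member of some $\mathcal C(\delta,R)$.

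**Theorem 5.1.** Let $H=H^1$, and let $\hat f$ be an MPLE for the penalty (5.1). There are constants $C_0,C,c$, depending only on $\delta,R$, such that (4.1) holds for $\alpha\ge C_0\log n$, every $f_0\in\mathcal C(\delta,R)$, every scheme, and every continuous linear functional $L$ on $H^1$.

**Proof:** Put $c_0=f_0(1)^2/S_0(1)$, and give $H^1$ the inner product
$$\langle g,v\rangle=\int_0^1f_0a_g'a_v'+c_0Bg(1)Bv(1).$$
Since $S_0(1)Bg(1)=a_g(1)+\int(a_g-a_g(1))f_0$, its norm is equivalent to the usual one, with constants depending only on $\delta,R$. Define $T_W$ and $z$ with this inner product. Then (2.4) and Proposition 3.2 hold with $e_n=\log n$.

The first inequality in (4.6) also remains valid. For the function $g$ used there, $Bg(1)=0$, and $a_g$ vanishes off $w$. Both $a_z'$ and $a_g'$ differ from $g'/f_0$ by at most $C\kappa$ in $L^2(w)$. Hence (4.5) and (4.7) hold, and only (4.8) remains to be verified.

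We use the identity
$$\frac{(x+x_1)^2}{p+p_1}=\frac{x^2}p+\Big[\frac{2xx_1}p-\frac{x^2p_1}{p^2}\Big]+\frac{(x_1-xp_1/p)^2}{p+p_1},\tag{5.2}$$
valid for $p>0$ and $p+p_1\ge0$. Applied at $f_0$, it gives, for $f_0+v\in D$,
$$\phi(f_0+v)=\phi(f_0)+\phi'(f_0)v+\int\frac{f_0a_v'^2}{1+a_v}+\frac{c_0(Bv(1))^2}{1+b_v(1)},$$
where $\phi'(f_0)$ is a linear functional of norm at most $C$.

Compare $v=z+g$ with $v=z$. Apply (5.2) again, with $(x,p,x_1,p_1)$ equal to $(a_z',1+a_z,a_g',a_g)$ in the integral and to $(Bz,1+b_z,Bg,b_g)$ at the point 1. By (4.2), (4.3) and (4.5), the bracketed terms add up to $2\langle z,g\rangle$ with an error of at most
$$C\int\big(|a_za_z'a_g'|+a_z'^2|a_g|\big)+C\|g\|\le C\sum_wh_w^{1/2}q_w(a_g)+C\|g\|\le C|g|_y.$$

In the last terms of (5.2), the denominators are at most $C(1+\|g\|_\infty)$. The numerators are nonnegative, and each is at least $x_1^2/2-(xp_1/p)^2$. With the weights $f_0$ and $c_0$, the numerators total at least
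$$\tfrac12\|g\|^2-C\int a_z'^2a_g^2-C\kappa^2\|g\|^2\ge\tfrac12\|g\|^2-C\kappa^2|g|_y^2.$$
This proves (4.8), and the proof ends as in Theorem 4.1. ///

**Corollary 5.1.** Under the conditions of Theorem 5.1, fix $t\in(0,1]$ and $\beta\in L^2(0,1)$. With probability at least $1-2e^{-c\alpha}$,
$$\Big|\int_0^1\beta(\hat f-f_0)\Big|\le C\Big(\alpha\int_0^1\frac{\beta^2}{\alpha+Y}\Big)^{1/2},$$
and $|\hat f(t)-f_0(t)|\le C(\alpha/Y(t))^{1/4}$ if $t^2Y(t)\ge\alpha$.

**Proof:** For the integral, $\rho(L)^2\le\int\beta^2/\bar y$. For the value at $t$, average over $[t-h,t]$ with $h=y(t)^{-1/2}$ to get $g(t)^2\le2hQ_y(g)$. ///

## 6. LOWER BOUNDS

We now show that the radius in (4.1) is of the right order for each individual scheme. The argument is the two-point method (Donoho and Liu, 1991), with Proposition 3.1 supplying a nonrandom alternative.

**Theorem 6.1.** Let $H$ be as in Theorem 4.1, and let $\gamma>0$. There are constants $c_\gamma,C_\gamma$, depending only on $\gamma,H,\delta,R$, with the following property. Let $\alpha\ge C_\gamma e_n$, $f_0\in\mathcal C(\delta,R)$ and $L\ne0$, and fix any scheme. Let $\hat L$ be any function of $V$, $U$ and the observations, possibly chosen with knowledge of the scheme and $f_0$. Then some $f\in\mathcal C(\delta/2,R+1)$ with $\|f-f_0\|\le\gamma$ satisfies
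$$P_f\{|\hat L-Lf|>c_\gamma\rho(L)\}\ge e^{-\gamma\alpha}.$$

**Proof:** Let $\kappa$ be small, and put $c_\gamma=\kappa\theta/3$ with $\theta$ from Proposition 3.1. We may assume that $|\hat L-Lf_0|\le c_\gamma\rho(L)$ with probability at least $\frac12$, since otherwise $f=f_0$ will do. Then for some nonrandom $g\in G(L)$, the event
$$A=\{|\hat L-Lf_0|\le c_\gamma\rho(L),\ Q_y(g)\le1,\ Lg\ge\theta\rho(L)\}$$
has probability at least $\frac12e^{-Ce_n}$. In particular $\|g\|\le1$, so $f=f_0+\kappa g$ lies in the required set when $\kappa$ is small. On $A$ we have $|\hat L-Lf|\ge2c_\gamma\rho(L)$.

The logarithm of the hazard ratio is $\psi=\log[(1+\kappa a_g)/(1+\kappa b_g)]$, and $|\psi|\le C\kappa|Bg|$. Hence on $A$,
$$Z(\psi)^{-1}=Z(-\psi)\exp\int(e^\psi+e^{-\psi}-2)Y\,d\Lambda\le Z(-\psi)e^{C\kappa^2\alpha}.$$
By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$P(A)^2\le E[Z(\psi);A]\,E[Z(\psi)^{-1};A]\le P_f(A)e^{C\kappa^2\alpha}.$$
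Thus $P_f(A)\ge\frac14\exp(-Ce_n-C\kappa^2\alpha)$. Choose $\kappa$ small and then $C_\gamma$ large. ///

Under the Sobolev and Good–Gaskins penalties, therefore, dependence of the censoring on the data costs only a constant factor at polynomially small error probabilities. At a fixed error probability this is false, even with two stages. In the next theorem, $(\int\beta^2/Y)^{1/2}$ is at least the observed standard error for every $\alpha$.

**Theorem 6.2.** Let $H=H^s$. For all large $n$ there is a functional $Lf=\int_0^1\beta f$, with $\beta$ bounded, having the following property. For every estimator $\hat L$ based on $(U_i,X_i,\Delta_i)_{i\le n}$, there are $f\in\mathcal C(\frac14,1)$ and a two-stage scheme such that
$$P_f\Big\{|\hat L-Lf|\ge c\Big(\frac{\log n}{\log\log n}\Big)^{1/4}\Big(\int_0^1\frac{\beta^2}Y\Big)^{1/2}\Big\}\ge\frac13.$$

**Proof:** Let $m=\lfloor\log n/(4\log\log n)\rfloor$. Form groups $0,\dots,m$ of sizes $n_j=\lfloor n^{1/2}\rfloor m^{m-j}$. The remaining items are never started. Divide $(0,1]$ into blocks $I_j=((j-1)/m,j/m]$.

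Fix a smooth $\zeta\ne0$ supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. Put $\zeta_j(t)=\zeta(mt-j+1)$ and $\epsilon_j=\epsilon(m/n_j)^{1/2}$, where $\epsilon$ is a small constant. For $\sigma\in\{-1,1\}^m$, let
$$f_\sigma=\frac12\Big(1+\sum_j\sigma_j\epsilon_j\zeta_j\Big),\qquad\beta=\sum_j\frac{2\zeta_j}{\epsilon_j\|\zeta_j\|_2^2}.$$
For large $n$, $f_\sigma\in\mathcal C(\frac14,1)$. Also $Lf_\sigma=\sum\sigma_j$ and $\int_{I_j}\beta^2\le Cn_j$. Draw $\sigma$ uniformly.

Condition on which block contains each lifetime, or whether it exceeds 1. This information is independent of $\sigma$. With probability tending to one, both of the following hold:

- At least a third of every group survives beyond 1.
- For every $j$, groups $j,\dots,m$ have at most $2n_j/m$ lifetimes in $I_j$.

We assume that they hold. Conditionally, the signs and exact lifetimes belonging to different blocks are independent.

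In the first stage, follow group $j$ to age $j/m$. Let $D_j$ be the failures then seen in $I_j$, and let $\pi_j^\pm=P(\sigma_j=\pm1\mid D_j)$, which is a function of $D_j$ alone. The two laws of $D_j$ are within $C\epsilon$ in total variation. So for small $\epsilon$ the event $E_j=\{\frac14\le\pi_j^+\le\frac34\}$ has probability at least $\frac12$.

For each $\sigma$ we define two second stages, labeled $+$ and $-$. Put $p=c_1m^{-1/2}$. Under rule $\pm$, block $j$ is *skipped* with probability
$$p\,1_{E_j}1\{\sigma_j=\pm1\}/\pi_j^\pm\le4p,$$
using independent randomization. If block $j$ is not skipped, group $j-1$ is followed on to age $j/m$. For fixed $\sigma$, both rules satisfy (2.1).

Give the statistician each $D_j$ and the list of skipped blocks. For every other block, give $\sigma_j$ and all the lifetimes in it. This record determines the observations.

Under either rule, the probability of skipping given $D_j$ is $p1_{E_j}$. So the two laws of the record of block $j$ agree on the event that it is skipped. Off that event, their densities with respect to the joint law of $\sigma_j$ and the lifetimes lie in $[1-4p,1]$. The squared Hellinger distance is thus at most $Cp^2$ per block. For small $c_1$, the two laws of the whole record are within $1/10$ in total variation.

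Let $J$ be the number of skipped blocks. Under rule $\pm$, $Lf_\sigma$ equals the sum of the revealed signs plus or minus $J$. Averaged over the two rules, the probability that $|\hat L-Lf_\sigma|\ge J$ is therefore at least $0.45$. Moreover $J\ge mp/4$ with probability tending to one.

Finally, $Y\ge n_j/3$ on $I_j$, and $Y\ge mn_j/3$ there if the block is not skipped. Hence $\int\beta^2/Y\le C(J+1)$. On the preceding events, the ratio of the error to $(\int\beta^2/Y)^{1/2}$ is at least $cJ^{1/2}\ge cm^{1/4}$. After the conditioning is removed, this has average probability at least $0.45-o(1)$, so some $\sigma$ and one of its two rules satisfy the assertion. ///

## 7. CONCLUSION

For bounded follow-up and a positive density in the relevant space, we have shown that the MPLE with a Sobolev penalty, or with the first penalty of Good and Gaskins, attains the best possible error radius up to a constant at polynomially small error probabilities. This holds for each continuous linear functional and each non-anticipating right-censoring scheme. The estimator uses no knowledge of the functional or of the scheme, and the risk curve need not converge to any limit.

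Several questions are not settled here. At a fixed confidence level, the worst-case loss is only located between $(\log n/\log\log n)^{1/4}$ and $(\log n)^{1/2}$. We do not know whether the weight $\log^2n$ is needed for general Hilbert spaces. The constants, including the least admissible multiple of $\log n$, depend on $\delta$ and $R$. Vanishing densities and unbounded follow-up are not covered.
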